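# Matching Generalization Bounds for Fully Trainable Data Re-uploading Networks with Noisy Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

A data re-uploading quantum neural network (QNN) is a quantum comb whose slots are filled with data-encoding gates. We determine how well the class of all such combs generalizes when each gate is uploaded $L$ times. The gates may be arbitrary finite-dimensional channels, with any noise and any dependence on the data. On every data set, the Rademacher complexity is of order $\sqrt{\kappa/m}$, where $m$ is the sample size and $\kappa$ is the effective number of data clusters at resolution $1/L$. Resolution is measured in a distance given by a semidefinite program for a single upload. The constants depend only on the number and size of the encoding gates. Counting clusters over the whole input space gives the minimax excess risk for single-shot classification, and a uniformly stable stochastic gradient method on the comb attains it. For smooth $D$-dimensional encodings satisfying non-degeneracy and constant-rank conditions, the sample complexity grows as $L^{(D+h)/2}$, where $h$ counts the directions in which Heisenberg scaling survives the noise. The main tool is one untrained comb that resolves every channel at this resolution. The upper bounds hold for every ansatz and optimizer. The lower bounds and the optimal learner use ideal trainable operations of unrestricted size, and no computational efficiency is claimed.

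## 1 Introduction

Quantum machine learning uses quantum circuits as trainable predictors. One of its standard models is the *data re-uploading QNN* [2], which alternates trainable operations with gates that encode the input. Further uploads let the circuit express more functions. They also let it fit more of the accidental features of a training set, and a theory of generalization should say how many examples this costs.

Zhu, Yao, Liu and Wang [1] observed that such a network is a quantum comb [3] acting on the encoding gates. They then specialized to circuits of rotation gates and bounded the uniform stability of stochastic gradient descent (SGD). Their recursion grows exponentially with the number of iterations, although the gap levels off in several of their simulations. They proposed studying general combs, together with semidefinite programming, to identify optimal QNNs and the fundamental limit on their generalization error.

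We determine that limit, up to constants that depend only on a size parameter $q$ of the encoding. For $D$ single-qubit encoding gates, $q\le16D$. Our contributions are as follows.

- We give matching upper and lower bounds on the Rademacher complexity of all $L$-upload combs, for every encoding and every data set (cf. Sec. 3.3). They require no smoothness, Fourier structure or noise model, and they lose no logarithm in $L$ or $m$.
- We construct a universal comb that estimates any channel to error $O(q/L)$ in the distance that governs repeated use (cf. Sec. 3.2). One probe and one measurement attain the optimal scaling in $L$ for every encoding, without knowledge of the noise.
- We obtain the minimax risk for single-shot classification and show that stable projected SGD on the comb attains it (cf. Sec. 3.3). For regular smooth encodings, the sample complexity has exponent $(D+h)/2$ in $L$. For angle encoding with depolarizing rate $p\le1/2$, it is proportional to $(L^2/(1+pL))^{D/2}$ (cf. Sec. 4).

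### 1.1 Related Work

Most generalization bounds for QNNs depend on the trainable part of the circuit, through its gate count [4], optimizer stability [1, 5], parameter norms [6] or margins [7]. The closest results to ours depend on the encoding. Caro et al. [8] count the frequencies generated by Hamiltonian encodings, which gives the upper bound $\tilde O(\sqrt{(2L+1)^D/m})$ for noiseless Pauli rotations. Banchi, Pereira and Pirandola [9] bound the complexity of measurements on a fixed family of states by a Rényi mutual information. We treat arbitrary encoding channels with arbitrary trainable operations between them, and prove a matching lower bound on each data set.

The distance we use appears in the channel discrimination bounds of Yuan and Fung [10] and Huang et al. [11]. Its infinitesimal form reflects the Hamiltonian-not-in-Kraus-span criterion for Heisenberg scaling, established for one parameter by Zhou and Jiang [12]. These works concern two channels or local estimation. Fitting arbitrary labels requires one circuit that separates all inputs at once.

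Optimal tomography is known for states in infidelity [13], for unitaries in diamond distance [14, 15], and for general channels in diamond distance [16, 17]. The general diamond-distance guarantee has error of order $L^{-1/2}$ in every direction, which is too coarse for our purpose. Our estimator uses the standard covariant measurement for isometries [18, 19] and the local-test principle of Chen, Yu and Zhang [20]. We choose a probe whose error law is Hua's Poisson kernel [21], and this gives the stronger guarantee. Our clustering argument adapts the primal-dual method of Jain and Vazirani [22].

## 2 Preliminary

### 2.1 Quantum computing basics and notations

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $|X\rangle\rangle$ is the vectorization of $X$. Constants in $\Theta_q(\cdot)$ depend only on $q$.

**Quantum channel.** A *dilation* of a channel $\mathcal N$ from $\mathbb C^a$ to $\mathbb C^d$ is an isometry $V=\sum_iK_i\otimes|i\rangle:\mathbb C^a\to\mathbb C^d\otimes E$ with $\mathcal N(\cdot)=\operatorname{Tr}_E[V\cdot V^\dagger]$. The smallest possible $\dim E$ is the Kraus rank. The Choi operator is $\mathcal J_{\mathcal N}=\operatorname{Tr}_E|V\rangle\rangle\langle\langle V|$.

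### 2.2 Quantum Neural Network

An *encoding* assigns to each input $x\in\mathcal X$, measurably, $G$ channels $\mathcal N_x^{(1)},\dots,\mathcal N_x^{(G)}$ from $\mathbb C^a$ to $\mathbb C^d$ of Kraus rank at most $r$. These are the encoding gates, including their noise. Necessarily $a\le rd$. The *size* of the encoding is
$$q:=G\,a\,d\,r .$$

An *$L$-upload QNN* passes through this list of gates $L$ times. It may use any ancillas and apply any data-independent channels between calls. It outputs the expectation $f(x)$ of an observable $\mathcal M$ with $\|\mathcal M\|\le1$. We write $\mathcal F_L$ for the set of all such functions. It contains every ansatz with this pattern of uploads, whatever its number of parameters.

**Basic setup.** The sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. For a loss $\ell$, the expected and empirical risks are $R(f)$ and $\hat R_S(f)$. The *excess risk* of $f$ is $R(f)-\min_{f'\in\mathcal F_L}R(f')$. For labels $y=\pm1$, the *single-shot loss* $(1-yf(x))/2$ is the probability that one run of the circuit returns the wrong label. With independent uniform signs $\sigma_i$, the Rademacher complexity is
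$$\mathfrak R_S(\mathcal F_L)=\mathbb E_\sigma\sup_{f\in\mathcal F_L}\frac1m\sum_{i=1}^m\sigma_if(x_i).$$
As in [1], an algorithm is *$\beta_m$-uniformly stable* if replacing one training example changes its expected loss at any point by at most $2\beta_m$.

## 3 Main Result

Section 3.1 introduces the geometry that an encoding induces on the data. Section 3.2 gives a comb that resolves this geometry. Section 3.3 derives the generalization bounds and their implications.

### 3.1 Quantum Combs and the Upload Distance

Let $\mathcal J_x=\bigotimes_j\mathcal J_{\mathcal N_x^{(j)}}$. Contracting the comb with its input state and observable, as in [1, Proposition 1], gives
$$f(x)=\operatorname{Tr}[F\,\mathcal J_x^{\otimes L}],\qquad-\Omega\le F\le\Omega. \tag{1}$$
Here $\Omega\ge0$ is obtained by replacing $\mathcal M$ with the identity. It satisfies $\operatorname{Tr}[\Omega\,\mathcal J^{\otimes L}]=1$ whenever $\mathcal J$ is the Choi operator of a $G$-tuple of channels. The admissible pairs $(F,\Omega)$ form a compact set defined by semidefinite constraints [3], so $\mathcal F_L$ is compact and convex.

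**Definition 1 (Upload distance).** For channels $\mathcal N,\mathcal N'$ with dilations $V,V'$, let
$$\Delta(\mathcal N,\mathcal N')=\min_{\|w\|\le1}\big\|I-V^\dagger(I\otimes w)V'\big\|,$$
where $w$ maps one environment to the other. For $G$-tuples of channels, $\Delta$ is the sum over the entries. We identify an input $x$ with its tuple.

This is a semidefinite program whose size does not depend on $L$. Its value does not depend on the dilations, since each is a minimal dilation followed by an isometry on the environment. Taking $w=0$ shows that $\Delta(\mathcal N,\mathcal N')\le1$.

**Proposition 1.** *The function $\sqrt\Delta$ is symmetric and satisfies the triangle inequality. For every $L$-upload QNN and all tuples of channels $x,x'$,*
$$|f(x)-f(x')|\le\sqrt{8L\,\Delta(x,x')}.$$

The second statement is a standard hybrid bound (cf. [11]). Both are proved in Appendix A.

**Definition 2 (Cluster counts).** For $t>0$, let $\kappa(t)$ be the least number of parts in a partition of $\mathcal X$ into sets of $\Delta$-diameter at most $t$. For a sample $S$, let
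$$\kappa_S(t)=\min\Big(\sum_c\sqrt{m_c/m}\Big)^2 .$$
The minimum is over partitions of the $m$ inputs into clusters of $\Delta$-diameter at most $t$, and $m_c$ is the size of cluster $c$.

We have $1\le\kappa_S(t)\le\min\{m,\kappa(t)\}$. The logarithm of $\kappa_S(t)$ is the smallest Rényi-$\frac12$ entropy of such a clustering.

### 3.2 A Universal Comb

By Proposition 1, no QNN separates inputs at distance much less than $1/L$. The next theorem is a converse that holds for all inputs simultaneously. Throughout, $C_0=11000$. Constants have not been optimized.

**Theorem 2 (Universal comb).** *For all $a,d,r,n$ with $a\le rd$, there is a protocol that makes at most $n$ parallel calls to an unknown channel $\mathcal N$ from $\mathbb C^a$ to $\mathbb C^d$ and returns a classical description of a channel $\hat{\mathcal N}$. For every $\mathcal N$ of Kraus rank at most $r$,*
$$\mathbb E\,\Delta(\hat{\mathcal N},\mathcal N)\le C_0\,\frac{adr}{n}.$$

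*Proof Sketch.* The details are in Appendix B. We estimate a dilation $V$ by a covariant measurement, using a negative binomial number of calls. Up to a global phase, the estimate $W$ satisfies
$$V^\dagger W=(Y+\rho I)(I+\rho Y)^{-1},$$
where $Y$ is a corner of a Haar-random unitary and $1-\rho=O(adr/n)$. This Möbius map sends a typical $Y$ to within $O(1-\rho)$ of the identity. By symmetry, the measurement needs no access to the environment. ∎

Since $\|\mathcal N-\mathcal N'\|_\diamond\le\sqrt{8\Delta}$ (Lemma S1), the theorem implies tomography to diamond distance $\varepsilon$ with $O(adr/\varepsilon^2)$ calls. The matching lower bound of [17] therefore shows that its rate is optimal when $rd\ge2a$ and $d\ge2$. For unitaries, $\Delta$ is comparable to the diamond distance itself, and the same theorem gives Heisenberg scaling.

### 3.3 Generalization Error Bounds and their Implications

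**Theorem 3 (Generalization limit of quantum combs).** *For every encoding of size $q$, every $L\ge1$ and every data set $S$,*
$$\frac12\sqrt{\frac{\kappa_S(144C_0\,q/L)}{m}}\ \le\ \mathfrak R_S(\mathcal F_L)\ \le\ 8\sqrt{\frac{\kappa_S\big(1/(1000\,qL)\big)}{m}}. \tag{2}$$
*Consequently, up to a factor $(2q)^{O(q)}$ that is uniform over all encodings of size $q$,*
$$\mathfrak R_S(\mathcal F_L)=\Theta_q\Big(\sqrt{\kappa_S(1/L)/m}\Big). \tag{3}$$

*Proof Sketch.* The details are in Appendix C. The purified output of a comb is a polynomial in the dilations. On each cluster, its Gaussian norm in suitably rescaled coordinates is bounded independently of $L$. All of $\mathcal F_L$ is therefore a linear class of norm at most 8 on that cluster, which gives the upper bound. For the lower bound, we train only a classical readout of the universal comb. A primal-dual argument turns its correlation with random signs into a clustering. A doubling property of $\Delta$ then gives (3). ∎

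The upper bound uses only (1) and the normalization of $\Omega$. It therefore also covers adaptively chosen or indefinite orders of the gates.

**Corollary 4 (Generalization gap for any optimizer).** *Let $\ell(\cdot,y)$ be 1-Lipschitz from $[-1,1]$ to $[0,1]$. With probability at least $1-\delta$, every $f\in\mathcal F_L$ satisfies*
$$R(f)-\hat R_S(f)\le16\sqrt{\frac{\kappa_S(1/(1000qL))}{m}}+3\sqrt{\frac{\log(2/\delta)}{2m}} .$$
*For the single-shot loss with uniformly random labels, the largest gap in $\mathcal F_L$ has expectation $\Theta_q(\sqrt{\kappa_S(1/L)/m})$, conditional on the inputs.*

*Proof.* The standard Rademacher bound, with contraction, bounds the gap by $2\mathfrak R_S+3\sqrt{\log(2/\delta)/(2m)}$ [23]. With random labels every $f$ has risk $1/2$, so the expected largest gap equals $\mathfrak R_S/2$. ∎

A large worst-case gap does not exclude a better learning algorithm. The next theorem does, and it shows that a stable optimizer reaches the limit.

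**Theorem 5 (Optimal and stable training).** *Let $\kappa_+=\kappa(1/(1000qL))$ and $\kappa_-=\kappa(64C_0q/L)$.*

*(a) Let $\ell(\cdot,y)$ be convex on $\mathbb R$, with $|\ell'|\le1$ and $\ell'$ 1-Lipschitz. There is a Euclidean norm on $\operatorname{span}\mathcal F_L$, depending only on the encoding and $L$, for which averaged projected SGD on $\mathcal F_L$ with step size $\eta\le1$ and $\mathcal T$ iterations has $\beta_m\le\eta\mathcal T/m$. If $m\ge\kappa_+$, $\mathcal T\ge4m$ and $\eta=4\sqrt{\kappa_+m}/\mathcal T$, its expected excess risk is at most $17\sqrt{\kappa_+/m}$.*

*(b) For the single-shot loss, every algorithm that outputs a $[-1,1]$-valued predictor has expected excess risk at least $\frac1{48}\min\{1,\sqrt{\kappa_-/m}\}$ on some distribution.*

*Hence the minimax excess risk for the single-shot loss is $\Theta_q(\min\{1,\sqrt{\kappa(1/L)/m}\})$.*

**Saturation of the gap.** Corollary 4 contains no learning rate, iteration count or parameter count. It caps the gap of SGD, Adam or any other optimizer for all time. A particular small ansatz may stay well below this cap.

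**Trade-off between expressivity and generalization.** Suppose the closest oppositely labelled pair in a finite data set has distance $\gamma>0$. By Proposition 1, achieving $y_if(x_i)\ge1/2$ for all $i$ requires $L\ge1/(8\gamma)$. By Lemma S4, any $L>16C_0q/\gamma$ suffices. The same distance thus fixes both the depth needed to fit the labels and the statistical cost of that depth.

**What training the quantum part gains.** Run the universal comb with $n$ calls per gate, and evaluate any $L$-upload QNN classically on the estimated channels. By Proposition 1 and Theorem 2, the mean output is within $\sqrt{8C_0qL/n}$ of $f(x)$. At fixed accuracy, training the quantum operations therefore saves at most a factor $O(q)$ in uploads over training a classical readout. This comparison ignores computational cost.

**Some dependence on $q$ is necessary.** Let $x$ range over $\{1,\dots,d\}$ with $d\ge3$, and let $S$ contain each value once. Both the states $|x\rangle$ and the gates $I-2|x\rangle\langle x|$ have all pairwise distances equal to 1. The states give $\mathfrak R_S=1$ at $L=1$. The gates give $\mathfrak R_S=O(L/\sqrt d)$, by the hybrid bound for quantum search [24].

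## 4 Scaling Laws for Noisy Encodings

We now evaluate $\kappa(1/L)$ in two settings.

**Smooth encodings.** Take $G=1$ and $\mathcal X=[0,1]^D$. We call the encoding *regular* if the following conditions hold on a neighbourhood of the cube.

1. It has linearly independent Kraus operators $K_1(x),\dots,K_r(x)$ of class $C^2$.
2. The map $x\mapsto\mathcal J_x$ is injective, with injective differential.
3. The Kraus span $\mathcal S_x=\operatorname{span}\{K_i^\dagger K_j\}$ has constant dimension.
4. The real-linear map $\Lambda_x$ has constant rank $h$, where $\Lambda_xv$ is the Hilbert–Schmidt component of $\sum_iK_i^\dagger\partial_vK_i$ orthogonal to $\mathcal S_x$.

**Theorem 6.** *For a regular encoding, $\kappa(1/L)=\Theta(L^{(D+h)/2})$. Learning $\mathcal F_L$ to sufficiently small single-shot excess risk $\varepsilon$ therefore takes*
$$\Theta\big(L^{(D+h)/2}/\varepsilon^2\big)$$
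*examples in the worst case. The constants depend on the encoding.*

The proof is in Appendix D. Each direction that retains Heisenberg scaling contributes a factor $L$, and each remaining direction contributes $\sqrt L$. Every $h\in\{0,\dots,D\}$ occurs: take the tensor product of $h$ noiseless rotations and $D-h$ partially depolarized ones.

**Depolarizing noise.** Consider the angle encoding of [1], with noise on the encoding gates. Here $G=D$ and $x\in[0,2\pi)^D$. Gate $j$ applies $R_y(x^{(j)})=e^{-ix^{(j)}Y/2}$ and then, with probability $p$, replaces the qubit by $I/2$.

**Corollary 7.** *Uniformly over $L\ge1$ and $0\le p\le1/2$,*
$$\kappa(1/L)=\Theta_D\Big(\big(L^2/(1+pL)\big)^{D/2}\Big).$$

The proof is in Appendix E. Encoding noise changes the sample complexity only by a $D$-dependent constant until $L$ reaches $1/p$. Beyond that depth, it halves the exponent.

## 5 Conclusion and Future Work

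For encodings of fixed size, the generalization of fully trainable re-uploading networks is determined by how the data cluster at upload distance $1/L$. This quantity gives the Rademacher complexity on every sample. Its worst-case form gives the minimax risk and the tuning of an optimal stable learner.

Three questions remain open. The two resolutions in (2) differ by a factor of order $q^2$, and we do not know the best power. Our comb and the projection in Theorem 5 come with no efficient implementation. Finally, the upper bounds allow noisy trainable gates, but the lower bounds do not.

# Appendix

| Symbol | Definition |
|---|---|
| $a,d,r$ | Input dimension, output dimension and Kraus rank bound of a gate |
| $G$, $L$ | Number of encoding gates, and uploads per gate |
| $q$ | Size $Gadr$ of the encoding |
| $\Delta$ | Upload distance |
| $\kappa$, $\kappa_S$ | Cluster counts of the input space and of the sample |
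| $b$ | Dimension of the target space of a dilation, specified in each proof |

## A Auxiliary Lemmas

We repeatedly use the volume bound that a subset of the unit ball of a $k$-dimensional real normed space has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$.

**Lemma S1 (Local coordinates).** *Let $\mathcal N,\mathcal N'$ have Kraus rank at most $r$. Fix a dilation $V$ of $\mathcal N$ with environment $\mathbb C^r$, regarded as the first half of $\mathbb C^{2r}$. Then $\mathcal N'$ has a dilation with environment $\mathbb C^{2r}$ of the form*
$$V'=V(I-A)+B,\qquad V^\dagger B=0,\qquad\|A\|=\Delta,\qquad\|B\|^2\le2\Delta,$$
*where $\Delta=\Delta(\mathcal N,\mathcal N')$. Moreover, $\|\mathcal N-\mathcal N'\|_\diamond\le2\|V-V'\|\le\sqrt{8\Delta}$.*

*Proof.* Take a dilation of $\mathcal N'$ with environment $\mathbb C^r$ and an optimal $w$. Apply to its environment the isometry with blocks $w$ and $(I-w^\dagger w)^{1/2}$, and call the result $V'$. Then $A=I-V^\dagger V'$ has norm $\Delta$. For $B=(I-VV^\dagger)V'$ we have $B^\dagger B=A+A^\dagger-A^\dagger A\le2\Delta I$. Finally, $(V-V')^\dagger(V-V')=A+A^\dagger$. ∎

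**Proof of Proposition 1.** Symmetry follows by taking adjoints. For three channels, apply Lemma S1 around the middle one, with $r$ bounding all three ranks. The identity
$$I-V'^\dagger V''=(I-V'^\dagger V)+(I-V^\dagger V'')-(V'-V)^\dagger(V''-V)$$
bounds the outer distance by $\Delta'+\Delta''+2\sqrt{\Delta'\Delta''}$, where $\Delta',\Delta''$ are the distances to the middle channel. Minkowski's inequality extends the triangle inequality to tuples.

For the second claim, purify the circuit and use the dilations of Lemma S1 for $x$ and $x'$. Data-independent isometries preserve the inner product of the two states. A call to gate $j$ changes it by at most $\|A_j\|$. The final overlap therefore has modulus at least $1-L\Delta(x,x')$, so the final states differ in trace norm by at most $2\sqrt{2L\Delta(x,x')}$. ∎

**Lemma S2 (Doubling).** *For $t>0$ and $0<s\le1$, a subset of $\mathcal X$ of diameter at most $t$ splits into at most $(1+12/s)^{4q}$ sets of diameter at most $st$. Hence $\kappa(t)$ is finite, $\kappa(st)\le(1+12/s)^{4q}\kappa(t)$, and the same inequality holds for $\kappa_S$.*

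*Proof.* Apply Lemma S1 to each gate, around one point of the subset with dilations $V_j$. Tuples $X=(X_j)$ of $2rd\times a$ matrices form a real space of dimension $4q$. Give it the norm
$$\|X\|_t=\max\Big\{\frac1t\sum_j\|V_j^\dagger X_j\|,\ \Big(\frac1{2t}\sum_j\|(I-V_jV_j^\dagger)X_j\|^2\Big)^{1/2}\Big\}.$$
Every point of the subset has $\|V'-V\|_t\le1$. For two such points,
$$I-V_j'^\dagger V_j''=(I-A_j')^\dagger(A_j''-A_j')+B_j'^\dagger(B_j'-B_j'').$$
Since $\|I-A_j'\|\le1$, summing over $j$ and using Cauchy–Schwarz bounds their distance by $3t\|V'-V''\|_t$. An $(s/6)$-net gives the splitting. Finiteness follows because $\mathcal X$ has diameter at most $G$. For $\kappa_S$, splitting a cluster into $k$ pieces multiplies its contribution to $\sum_c\sqrt{m_c}$ by at most $\sqrt k$. ∎

**Lemma S3 (All combs are a bounded linear class on a cluster).** *Let $\mathcal C\subseteq\mathcal X$ have diameter at most $t=1/(1000qL)$. There is a map $\phi$ from $\mathcal C$ to the unit ball of a real Hilbert space such that every $f\in\mathcal F_L$ equals $\langle w_f,\phi(\cdot)\rangle$ on $\mathcal C$, for some $w_f$ with $\|w_f\|\le8$.*

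*Proof.* Put $b=2rd$, so that $Gab=2q$. By (1), $F=\Omega^{1/2}M\Omega^{1/2}$ with $\|M\|\le1$. For a tuple $X$ of $b\times a$ matrices, define the vector-valued polynomial
$$\psi(X)=(\Omega^{1/2}\otimes I)\Big(\bigotimes_j|X_j\rangle\rangle\Big)^{\otimes L},$$
where $I$ acts on the environments. If $X$ consists of dilations for $x$, then $f(x)=\langle\psi(X)|M\otimes I|\psi(X)\rangle$.

If $\|X_j\|\le1$, the map $\operatorname{Tr}_E[X_j\cdot X_j^\dagger]$ can be completed to a channel by adding a completely positive map. The normalization of $\Omega$ and homogeneity therefore give, for every $X$,
$$\|\psi(X)\|^2\le\prod_j\|X_j\|^{2L}. \tag{S1}$$

*Rescaling.* Fix dilations $V_j$ for one point of $\mathcal C$. For $z=(\alpha_j,\beta_j)_j$, with $\alpha_j\in\mathbb C^{a\times a}$ and $\beta_j\in\mathbb C^{b\times a}$, set
$$X_j(z)=V_j(I-u\alpha_j)+v(I-V_jV_j^\dagger)\beta_j,\qquad u=\frac1{200GL\sqrt b},\quad v^2=\frac1{200GLb}.$$
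The two summands have orthogonal ranges, so
$$\|X_j(z)\|^2\le(1+u\|\alpha_j\|)^2+v^2\|\beta_j\|^2\le\exp\big(2u\|\alpha_j\|+v^2\|\beta_j\|^2\big).$$
Write $\psi(z)$ for $\psi(X(z))$. Using $2\|\alpha_j\|/\sqrt b\le1+\|\alpha_j\|^2/b$ in (S1),
$$\|\psi(z)\|^2\le\prod_j\exp\Big(\frac{1+\|\alpha_j\|^2/b+\|\beta_j\|^2/b}{200G}\Big). \tag{S2}$$

*Gaussian norm.* Let $\Xi$ be a standard complex Gaussian matrix with at most $b$ rows and columns. Its norm is at most twice the maximum of $|\langle e|\Xi|e'\rangle|$ over $\frac14$-nets of the unit spheres. Each $|\langle e|\Xi|e'\rangle|^2$ is exponential with mean 1, so $\mathbb Ee^{\|\Xi\|^2/8}\le2\cdot9^{4b}\le e^{10b}$. By Jensen's inequality, $\mathbb Ee^{s\|\Xi\|^2/b}\le e^{80s}$ for $0\le s\le1/8$. For a standard complex Gaussian $g$ in the $z$-space, (S2) now gives
$$\mathbb E\|\psi(g)\|^2\le e^{161/200}\le e.$$

*Features.* By Lemma S1, each $x\in\mathcal C$ has dilations $X(z_x)$ with $\alpha_j=A_j/u$ and $\beta_j=B_j/v$. These matrices have $a$ columns, so the Euclidean norm of $z_x$ satisfies
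$$\|z_x\|^2\le\frac{at^2}{u^2}+\frac{2at}{v^2}\le(400qLt)^2+800qLt\le1 .$$
Let $k_z(g)=\exp(\sum_lz_l\bar g_l)$. Then $\mathbb E|k_z(g)|^2=e^{\|z\|^2}$. Checking on monomials gives the Bargmann reproducing formula $\psi(z)=\mathbb E[\psi(g)k_z(g)]$. With an independent copy $g'$,
$$f(x)=\mathbb E\Big[\langle\psi(g')|M\otimes I|\psi(g)\rangle\cdot\overline{k_{z_x}(g')}\,k_{z_x}(g)\Big].$$
The first factor depends only on $f$, and the second only on $x$. Each has $L^2$ norm at most $e$. Use the real part of the $L^2$ inner product, divide the second factor by $e$, and note that $e^2<8$. ∎

## B Construction of the Universal Comb

We prove Theorem 2. Use the environment $E=\mathbb C^{9r}$ and put $b=9rd\ge9a$. Let $V:\mathbb C^a\to\mathbb C^b$ be a dilation of $\mathcal N$. For an isometry $W:\mathbb C^a\to\mathbb C^b$, let $\mathcal N_W$ be its channel, and let $dW$ denote the Haar probability measure. Since $\Delta\le1$, we may assume $n>2ab$. Set $\rho=1-2ab/n$.

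**Step 1: a covariant measurement with $k$ calls.** Schur–Weyl duality gives $(\mathbb C^a)^{\otimes k}=\bigoplus_\lambda Q^a_\lambda\otimes P_\lambda$, over partitions of $k$ with at most $a$ rows. Correspondingly, $W^{\otimes k}=\bigoplus_\lambda W_\lambda\otimes I$ with isometries $W_\lambda:Q_\lambda^a\to Q_\lambda^b$. Let $\Gamma$ act on block $\lambda$ as the scalar $\dim Q_\lambda^b/\dim P_\lambda$, and define
$$|\varphi_W\rangle=|W^{\otimes k}\Gamma^{1/2}\rangle\rangle .$$

The symmetric subspace of $(\mathbb C^b\otimes\mathbb C^a)^{\otimes k}$ consists of the vectorized maps that intertwine permutations. It is therefore isometric to $\bigoplus_\lambda\operatorname{Hom}(Q_\lambda^a,Q_\lambda^b)$, and in this picture $\varphi_W=\bigoplus_\lambda\sqrt{\dim Q_\lambda^b}\,W_\lambda$. By Schur orthogonality, $|\varphi_W\rangle\langle\varphi_W|\,dW$ is a measurement on that subspace. Moreover,
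$$\langle\varphi_V|\varphi_W\rangle=p_k(V^\dagger W),\qquad p_k(Z):=\sum_\lambda\dim Q_\lambda^b\;s_\lambda(Z),$$
where $s_\lambda$ is the Schur polynomial in the eigenvalues. The Cauchy identity states that
$$\sum_{k\ge0}\zeta^kp_k(Z)=\det(I-\zeta Z)^{-b}\qquad(|\zeta|<1,\ \|Z\|\le1). \tag{S3}$$

Apply $V^{\otimes k}$ to half of the unit vector $|\Gamma^{1/2}\rangle\rangle/\sqrt{p_k(I)}$ and perform this measurement. The outcome $W$ has density $|p_k(V^\dagger W)|^2/p_k(I)$. Report $\hat{\mathcal N}=\mathcal N_W$.

**Step 2: the environment is not needed.** This is a case of the local-test principle [20], which we prove directly. Let $H=\mathbb C^d\otimes\mathbb C^a$ be the accessible part of one call. The symmetric subspace of $(H\otimes E)^{\otimes k}$ equals
$$\bigoplus_\mu Q_\mu^H\otimes Q_\mu^E\otimes|\Phi_\mu\rangle,$$
where $\Phi_\mu$ is the invariant unit vector of $P_\mu\otimes P_\mu$.

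The measurement operator of any event concerning $\mathcal N_W$ commutes with $U^{\otimes k}$ for all unitaries $U$ on $E$. By Schur's lemma it has the form $\bigoplus_\mu M_\mu\otimes I$. The operators $\bigoplus_\mu M_\mu\otimes I_{P_\mu}$, completed arbitrarily on blocks that do not occur, form a measurement on $H^{\otimes k}$. It has the same statistics on symmetric states. Thus $k$ parallel calls to $\mathcal N$ suffice.

**Step 3: a random number of calls.** Draw $k$ with probability $(1-\rho^2)^{ab}\rho^{2k}p_k(I)$. These probabilities sum to 1 by (S3). By Parseval's identity, the density of $W$ becomes
$$(1-\rho^2)^{ab}\sum_k\rho^{2k}|p_k(V^\dagger W)|^2=\int_0^{2\pi}\frac{(1-\rho^2)^{ab}}{|\det(I-\rho e^{i\theta}V^\dagger W)|^{2b}}\,\frac{d\theta}{2\pi}.$$
A global phase does not change $\mathcal N_W$. To study the reported channel, we may therefore take $W$ to have the density given by the integrand at $\theta=0$.

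**Step 4: the exact error law.** Under Haar measure, $Z=V^\dagger W$ is distributed as an $a\times a$ corner of a Haar unitary of size $b$. For $b\ge2a$, this corner has density proportional to $\det(I-Z^\dagger Z)^{b-2a}$ on the ball $\|Z\|<1$ [25].

The map $Y=(Z-\rho I)(I-\rho Z)^{-1}$ satisfies
$$I-Y^\dagger Y=(1-\rho^2)(I-\rho Z^\dagger)^{-1}(I-Z^\dagger Z)(I-\rho Z)^{-1}.$$
It is a bijection of the ball, with inverse obtained by replacing $\rho$ with $-\rho$. Its differential is $(1-\rho^2)(I-\rho Z)^{-1}(\cdot)(I-\rho Z)^{-1}$, whose real Jacobian is $(1-\rho^2)^{2a^2}|\det(I-\rho Z)|^{-4a}$. Hence
$$\det(I-Y^\dagger Y)^{b-2a}\,dY=\frac{(1-\rho^2)^{ab}}{|\det(I-\rho Z)|^{2b}}\det(I-Z^\dagger Z)^{b-2a}\,dZ .$$
Under the density of Step 3, $Y$ is therefore exactly a Haar corner. Since $I-Z=(1-\rho)(I-Y)(I+\rho Y)^{-1}$,
$$\Delta(\mathcal N_W,\mathcal N)\le\|I-Z\|\le\frac{2(1-\rho)}{1-\|Y\|}. \tag{S4}$$

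**Step 5: the mean error.** For fixed unit vectors $e,e'$ and $y\in[0,1]$, we have $\Pr(|\langle e|Y|e'\rangle|>y)=(1-y^2)^{b-1}$. Let $0<s\le1/108$. If $\|Y\|>1-s$, then some pair from an $s$-net of the unit sphere has $|\langle e|Y|e'\rangle|>1-3s$. As $b-1\ge8a$,
$$\Pr(1-\|Y\|<s)\le(3/s)^{4a}(6s)^{b-1}\le(108s)^{4a}\le(108s)^4 .$$
Integration gives $\mathbb E(1-\|Y\|)^{-1}\le144$. By (S4), $\mathbb E\Delta\le576ab/n$.

Finally, we enforce the budget of $n$ calls. By (S3), $\mathbb E\rho^{-k}=(1+\rho)^{ab}$, so
$$\Pr(k>n)\le2^{ab}\rho^n\le2^{ab}e^{-2ab}\le\tfrac12.$$
Draw $k$ conditioned on $k\le n$. This at most doubles the mean error, giving $1152ab/n\le C_0adr/n$. ∎

## C Proof of Main Theorems

Run the protocol of Theorem 2 on each gate with $n=L$, and let $\omega$ be the tuple of estimates. Unused slots receive dummy inputs. On input $x$ we have $\mathbb E\Delta(\omega,x)\le C_0q/L$, so
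$$\Pr\nolimits_x\big(\Delta(\omega,x)\le\tau\big)\ge\tfrac34,\qquad\tau:=4C_0q/L. \tag{S5}$$
For every measurable readout $g$ with $|g|\le1$, the function $x\mapsto\mathbb E_xg(\omega)$ belongs to $\mathcal F_L$.

**Lemma S4.** *Suppose finitely many inputs $x_i$ have labels $y_i=\pm1$, and oppositely labelled inputs are at distance greater than $4\tau$. Then some $f\in\mathcal F_L$ has $y_if(x_i)\ge1/2$ for all $i$.*

*Proof.* Set $g(\omega)=y_i$ if $\Delta(\omega,x_i)\le\tau$ for some $i$, and $g(\omega)=0$ otherwise. This is consistent by the triangle inequality for $\sqrt\Delta$. By (S5), $y_i\mathbb E_{x_i}g\ge\frac34-\frac14$. ∎

### C.1 Proof of Theorem 3

**Upper bound.** Take an optimal partition at diameter $1/(1000qL)$, and apply Lemma S3 to each cluster $c$. Then
$$m\,\mathfrak R_S\le\sum_c8\,\mathbb E\Big\|\sum_{i\in c}\sigma_i\phi_c(x_i)\Big\|\le8\sum_c\sqrt{m_c}.$$

**Lower bound.** Let $\pi_i$ be the density of $\omega$ on input $x_i$, relative to a common dominating measure. Choosing $g=\operatorname{sign}\sum_i\sigma_i\pi_i$ and applying Khintchine's inequality gives
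$$m\,\mathfrak R_S\ge\int\mathbb E\Big|\sum_i\sigma_i\pi_i\Big|\ge\frac1{\sqrt2}\int\Big(\sum_i\pi_i^2\Big)^{1/2}.$$

Call a set of the form $B(\omega)=\{i:\Delta(\omega,x_i)\le\tau\}$ a *ball*. There are finitely many balls, they cover all indices, and each has diameter at most $4\tau$. Suppose that weights $\alpha_i\ge0$ satisfy $\sum_{i\in B}\alpha_i^2\le1$ for every ball $B$. Cauchy–Schwarz and (S5) then give
$$m\,\mathfrak R_S\ge\frac1{\sqrt2}\int\sum_{i\in B(\omega)}\alpha_i\pi_i(\omega)\ge\frac12\sum_i\alpha_i. \tag{S6}$$

We construct such weights together with a clustering. Start all weights at zero and raise them at unit speed. When a ball $B$ reaches $\sum_{i\in B}\alpha_i^2=1$, call it *tight*, record the time $\theta_B>0$, and freeze all its weights. Every weight is frozen by time 1. The final weights satisfy the constraints, and $\alpha_i\le\theta_B$ whenever $i$ lies in a tight ball $B$.

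Scan the tight balls in order of nondecreasing $\theta_B$, keeping each one that is disjoint from those already kept. Each index $i$ lies in a ball that became tight at time $\alpha_i$. That ball meets a kept ball $B$, possibly itself, with $\theta_B\le\alpha_i$. Assign $i$ to one such $B$. Two indices assigned to the same ball are joined by a chain of three balls, so their distance is at most $36\tau$.

Let $m_B$ be the number of indices assigned to the kept ball $B$. The assignment rule and the disjointness of the kept balls give
$$\sum_Bm_B\theta_B\le\sum_i\alpha_i,\qquad\sum_B\frac1{\theta_B}=\sum_B\sum_{i\in B}\frac{\alpha_i^2}{\theta_B}\le\sum_i\alpha_i .$$
Since $2\sqrt{m_B}\le m_B\theta_B+1/\theta_B$, we obtain $\sum_B\sqrt{m_B}\le\sum_i\alpha_i$. Combined with (S6) and $36\tau=144C_0q/L$, this proves (2). Lemma S2 then gives (3). ∎

### C.2 Proof of Theorem 5

**(a)** Partition $\mathcal X$ into $\kappa_+$ sets of diameter at most $1/(1000qL)$. Let $\phi$ place the feature maps of Lemma S3 for these sets in orthogonal summands. On the finite-dimensional space $\operatorname{span}\mathcal F_L$, define
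$$\|f\|_*=\min\{\|w\|:f=\langle w,\phi(\cdot)\rangle\}.$$
This norm is Euclidean, and $\|f\|_*\le8\sqrt{\kappa_+}$ on $\mathcal F_L$. Since $|f(x)|\le\|f\|_*$, evaluation at $x$ is represented by a vector $e_x$ of norm at most 1.

Start at $f_1=0$. At step $t$, choose $i$ uniformly from $\{1,\dots,m\}$ and set
$$f_{t+1}=\operatorname{Proj}_{\mathcal F_L}\big(f_t-\eta\,\ell'(f_t(x_i),y_i)\,e_{x_i}\big).$$
Output the average of $f_1,\dots,f_{\mathcal T}$, which lies in $\mathcal F_L$. Each projection is a semidefinite program in $(F,\Omega)$.

We now use the coupling argument of [26]. Run the algorithm with the same indices on two samples that differ in one example. Projections are non-expansive, as are gradient steps of size $\eta\le1$ on a common convex 1-smooth function. The distance between the runs can therefore grow only when the replaced example is drawn, and then by at most $2\eta$. Its expectation is at most $2\eta\mathcal T/m$. Hence $\beta_m\le\eta\mathcal T/m$, and the expected generalization gap is at most $2\eta\mathcal T/m$.

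Let $f^*$ minimize $R$ on $\mathcal F_L$. Convexity gives
$$\mathbb E\|f_{t+1}-f^*\|_*^2\le\mathbb E\|f_t-f^*\|_*^2-2\eta\,\mathbb E\big[\hat R_S(f_t)-\hat R_S(f^*)\big]+\eta^2.$$
Summing over $t$ and adding the generalization gap bounds the expected excess risk by
$$\frac{32\kappa_+}{\eta\mathcal T}+\frac\eta2+\frac{2\eta\mathcal T}m .$$
The stated parameters have $\eta\le\sqrt{\kappa_+/m}\le1$, and they make this at most $17\sqrt{\kappa_+/m}$.

**(b)** We use Assouad's method. Take a maximal set of inputs $x_1,\dots,x_n$ with pairwise distances greater than $4\tau$. It is finite by Lemma S2. Maximality yields a partition of $\mathcal X$ into $n$ sets of diameter at most $16\tau$, so $n\ge\kappa_-$.

For $\sigma\in\{\pm1\}^n$, let $x$ be uniform on these points, with
$$\mathbb E[y\mid x_j]=\gamma\sigma_j,\qquad\gamma=\tfrac16\min\{1,\sqrt{n/m}\}.$$
A predictor $f$ has risk $\frac12-\frac\gamma{2n}\sum_j\sigma_jf(x_j)$. By Lemma S4, the best risk in $\mathcal F_L$ is at most $\frac12-\frac\gamma4$.

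Flipping one $\sigma_j$ changes the law of the sample by relative entropy $\frac mn\gamma\log\frac{1+\gamma}{1-\gamma}\le4\gamma^2m/n$. By Pinsker's inequality, the total variation distance is at most $1/4$. For uniform $\sigma$, every learner $\hat f$ therefore has $\mathbb E[\sigma_j\hat f(x_j)]\le1/4$. Its mean risk is at least $\frac12-\frac\gamma8$, so its expected excess risk is at least $\gamma/8$ for some $\sigma$.

The minimax statement follows from Lemma S2, using $f=0$ when $m<\kappa_+$. ∎

## D Smooth Encodings

We prove Theorem 6. Work on a slightly larger closed cube $Q$ inside the neighbourhood where the encoding is regular. All constants below are uniform on $Q$. We claim that
$$\Delta(x,x+v)=\Theta\big(\|v\|^2+\|\Lambda_xv\|\big). \tag{S7}$$
Let $V$ and $V'=V+\partial_vV+O(\|v\|^2)$ be the dilations at $x$ and $x+v$ given by the Kraus operators. Note that $V^\dagger\partial_vV=\sum_iK_i^\dagger\partial_vK_i$.

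**Upper bound.** The map $\xi\mapsto V^\dagger(I\otimes\xi)V$ commutes with adjoints and has image $\mathcal S_x$. Its rank is constant, so its pseudoinverse is bounded on $Q$. The matrix $V^\dagger\partial_vV$ is anti-Hermitian. Its component in $\mathcal S_x$ therefore equals $-V^\dagger(I\otimes\xi)V$ for an anti-Hermitian $\xi$ of norm $O(\|v\|)$. The unitary $w=e^\xi$ gives
$$V^\dagger(I\otimes w)V'=I+\Lambda_xv+O(\|v\|^2).$$

**Lower bound.** Write $\Delta$ for the left side of (S7), and let $w$ be optimal. By condition 2 and compactness, $x\mapsto\mathcal J_x$ is bi-Lipschitz on $Q$. Lemma S1 then gives $\|v\|=O(\sqrt\Delta)$.

Expanding the square and using $\|w\|\le1$ gives $\|V-(I\otimes w)V'\|^2\le2\Delta$. Hence $\|(I\otimes(w-I))V\|=O(\sqrt\Delta)$. Linear independence of the Kraus operators implies $\|w-I\|=O(\sqrt\Delta)$. Consequently,
$$V^\dagger(I\otimes w)V'-I=V^\dagger(I\otimes(w-I))V+V^\dagger\partial_vV+O(\Delta).$$
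The left side has norm $\Delta$, and the first term on the right lies in $\mathcal S_x$. Projecting orthogonally to $\mathcal S_x$ gives $\|\Lambda_xv\|=O(\Delta)$. This proves (S7).

**Counting clusters.** The map $\Lambda_x$ is continuous in $x$ and has constant rank. Its $h$ nonzero singular values are therefore bounded above and below on $Q$. For small $t$ and $x\in[0,1]^D$, (S7) shows that the ball $\{x'\in Q:\Delta(x,x')\le t\}$ has volume
$$\Theta\big(t^h\,t^{(D-h)/2}\big)=\Theta\big(t^{(D+h)/2}\big).$$
Each set of diameter at most $t$ lies in such a ball, so $\kappa(t)$ is at least a constant times $t^{-(D+h)/2}$.

Conversely, take a maximal subset of $[0,1]^D$ with pairwise distances greater than $t/4$. Its balls of radius $t/16$ are disjoint, so it has $O(t^{-(D+h)/2})$ points. Its balls of radius $t/4$ cover the cube and have diameter at most $t$. This determines $\kappa(1/L)$, and Theorem 5 gives the sample complexity. ∎

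## E Depolarizing Noise

We prove Corollary 7. Consider one gate and two angles at circular distance $v\in(0,\pi]$. By unitary invariance and symmetry, take the angles to be $0$ and $v$. We claim that, with universal constants,
$$\Delta=\Theta\Big(\frac{v^2}{v+p}\Big). \tag{S8}$$

**Upper bound.** Let $V$ be the dilation of the noise with Kraus operators $\sqrt{p_0}\,I$ and $\sqrt{p/4}\,P$ for the Pauli matrices $P\in\{X,Y,Z\}$, where $p_0=1-3p/4$. The two gates have dilations $V$ and $VR_y(v)$. Taking $w=I$ gives $\Delta\le v/2$, which suffices when $v\ge p$.

For $v<p$, take
$$w=\exp\big(i\theta(|0\rangle\langle Y|+|Y\rangle\langle0|)\big),\qquad\theta=\frac{v}{2\sqrt{p_0p}}\le1 .$$
Then $V^\dagger(I\otimes w)V=I+ivY/2+O(\theta^2)$. Its linear term cancels that of $R_y(v)$, so $\Delta=O(v^2/p)$.

**Lower bound.** Apply the gate $n=\lceil1/(v+p)\rceil$ times to $|0\rangle$. Then $nv\le\pi$ and $np\le2$, so $(1-p)^n\ge4^{-np}\ge1/16$. The two resulting Bloch vectors are at distance
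$$2(1-p)^n\sin(nv/2)\ge\frac{nv}{8\pi}.$$
By Proposition 1, this distance is at most $\sqrt{8n\Delta}$. Thus $\Delta$ is at least a constant times $nv^2\ge v^2/(v+p)$, which proves (S8).

Put $s=1/L+\sqrt{p/L}$. By (S8), a set of $\Delta$-diameter at most $1/L$ has width $O(s)$ in each coordinate of the torus. Conversely, a box whose side is a sufficiently small $D$-dependent multiple of $s$ has diameter at most $1/L$. Therefore
$$\kappa(1/L)=\Theta_D(s^{-D})=\Theta_D\Big(\big(L^2/(1+pL)\big)^{D/2}\Big).\qquad∎$$
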